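# Merit Functions and Iteration Counts for the Primal-Dual Active Set Strategy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hintermüller, Ito, and Kunisch proved global convergence of the primal-dual active set strategy for two classes of matrices beyond the M-matrices, using the sum of the primal coordinates as a merit function. This paper determines when such a merit function exists and how many iterations it permits. A P-matrix has a merit function independent of the data if and only if it is hidden Minkowski. For H-matrices with positive diagonal the algorithm terminates within $n+1$ iterations. This covers every perturbation of an M-matrix whose 1-norm is less than the distance to singularity. In contrast, there are symmetric positive definite matrices of order $4m+1$ which satisfy the norm condition of those authors with an arbitrarily small constant, and for which $2^{m+2}-2$ iterations are needed. All results concern unilateral constraints, finite dimensions, and exact arithmetic.

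**Key words.** complementarity problems, active set strategy, hidden Minkowski matrices, H-matrices, iteration complexity

## 1. Introduction

We consider the complementarity problem

$$Ay+\lambda=f,\qquad y\le\psi,\quad \lambda\ge0,\quad(\lambda,y-\psi)=0, \tag{1.1}$$

where $A$ is an $n\times n$ P-matrix and $f,\psi\in\mathbb R^n$. For symmetric $A$ it characterizes the minimizer of $\frac12(y,Ay)-(f,y)$ subject to $y\le\psi$.

In [HIK] the primal-dual active set strategy for (1.1) is shown to converge from arbitrary initial data in three situations. In the first, $A$ is an M-matrix [HIK, Thm. 3.2]. In the second [HIK, Thm. 3.3], every partition of the indices into sets $\mathcal I$ and $\mathcal A$ satisfies a norm condition and a cone condition,

$$\|(A_{\mathcal I}^{-1}A_{\mathcal I\mathcal A})_+\|_1<1, \tag{N}$$

$$\sum_{i\in\mathcal I}(A_{\mathcal I}^{-1}y_{\mathcal I})_i\ge0\quad\text{for }y_{\mathcal I}\ge0. \tag{C}$$

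In the third, $A=M+K$ with an M-matrix $M$ and $\|K\|_1$ sufficiently small [HIK, Thm. 3.4]. In all three cases $\mathcal M(y)=\sum_iy_i$ decreases along the iterates, whatever $f$ and $\psi$ are.

For M-matrices the number of iterations is known to be at most linear in $n$ [Ka, BMZ]. In the other two cases the proofs give only finite termination. We therefore ask which matrices have a merit function that is independent of the data, and whether the two extensions retain the speed of the M-matrix case. The extensions turn out to behave in opposite ways: the perturbation theorem holds with at most $n+1$ iterations, while (N) and (C) allow exponentially many.

The paper is organized as follows. Section 2 describes the possible steps of the algorithm. Section 3 characterizes the matrices with a merit function and shows that (N) implies (C). Section 4 proves the bound $n+1$ for H-matrices with positive diagonal and determines the exact radius in the perturbation theorem. Section 5 contains the exponential lower bound. The proofs of its two lemmas are given in Appendix A.

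Let us comment on earlier work. The algorithm can cycle for general P-matrices [BG]. Further sufficient conditions for convergence are given in [IK, KR], and the growth of the iteration count under mesh refinement is studied in [PH].

Hidden Minkowski matrices were investigated in [Pa]. The algebraic equivalence of (b) and (c) in Theorem 3.1 is essentially due to [PC, ML]. Complementarity problems with these matrices correspond to Markov decision problems with two actions per state (see, e.g., [Kl]), and Howard's policy iteration is a semismooth Newton method [BMZ]. Convergence for this class can thus also be deduced from the monotonicity of policy iteration. What section 3 adds is that no other matrix has a merit function.

The proof in section 4 settles one sign at a time by looking at a largest entry. This idea is used in [RR] for absolute value equations under a different condition. Exponential lower bounds are known for the exchange rule of the algorithm on abstract cubes [SS] and for strategy and policy iteration [Fr, Fe, HDJ]. From [Fr] we take the idea of keeping a profitable cycle open by distracting it with small changes elsewhere. To our knowledge these works provide neither symmetric matrices nor matrices satisfying (N).

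We close with terminology. Inequalities between vectors are componentwise, $\mathbf 1$ is the vector of ones, and $\|\cdot\|_1$ is the maximal absolute column sum. A Z-matrix has nonpositive off-diagonal entries, and an M-matrix is a Z-matrix with a nonnegative inverse. We use the following facts [BP, CPS].

- A Z-matrix $W$ is an M-matrix if $Wd>0$ or $W^Td>0$ for some $d>0$.
- If $A$ is a P-matrix, then (1.1) has a unique solution $(y^*,\lambda^*)$, and $Ax>0$ for some $x>0$.

**Definition 1.** A P-matrix $A$ is *hidden Minkowski* if $AX$ is a Z-matrix for some M-matrix $X$.

**Definition 2.** A matrix $A$ is an *H-matrix with positive diagonal* if there is $d>0$ with $a_{ii}d_i>\sum_{j\ne i}|a_{ij}|d_j$ for all $i$.

Every matrix as in Definition 2 is a P-matrix.

## 2. The algorithm and its steps

Fix $c>0$.

**Primal-dual active set algorithm.**

(i) Choose $y^0,\lambda^0$ and put $k=0$.

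(ii) Put $\mathcal I_k=\{i:\lambda_i^k+c(y^k-\psi)_i\le0\}$, and let $\mathcal A_k$ be its complement.

(iii) Solve $Ay^{k+1}+\lambda^{k+1}=f$ with $y^{k+1}=\psi$ on $\mathcal A_k$ and $\lambda^{k+1}=0$ on $\mathcal I_k$.

(iv) Increase $k$ by one and go to (ii).

The *number of iterations* is the least $k\ge1$ with $y^k=y^*$. Every index set occurs as $\mathcal I_0$ for suitable initial data.

We work with the slack $x=\psi-y$ and with $b=A\psi-f$. Then (1.1) reads

$$x\ge0,\qquad\lambda=Ax-b\ge0,\qquad(x,\lambda)=0.$$

For an index set $\mathcal I$ let $x(\mathcal I)$ and $\lambda(\mathcal I)$ solve $\lambda=Ax-b$ with $\lambda=0$ on $\mathcal I$ and $x=0$ off $\mathcal I$. Then $x^{k+1}=x(\mathcal I_k)$ and $\mathcal I_{k+1}=\mathcal N(\mathcal I_k)$, where

$$\mathcal N(\mathcal I)=\{i\in\mathcal I:x_i(\mathcal I)\ge0\}\cup\{i\notin\mathcal I:\lambda_i(\mathcal I)\le0\}. \tag{2.1}$$

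For $j\notin\mathcal I$ define the *edge direction* $v=v^{\mathcal I,j}$ by

$$v_j=1,\qquad v_{\mathcal I}=-A_{\mathcal I}^{-1}A_{\mathcal Ij},\qquad v_i=0\ \text{ otherwise}.$$

It satisfies $(Av)_{\mathcal I}=0$ and

$$(Av)_j=\pi(\mathcal I,j):=\frac{\det A_{\mathcal I\cup\{j\}}}{\det A_{\mathcal I}}>0.$$

Hence $v^{\mathcal I,j}/\pi(\mathcal I,j)$ is the column of $A_{\mathcal I\cup\{j\}}^{-1}$ with index $j$, extended by zero. Let $\mathcal V$ be the finite set of all edge directions.

**Lemma 2.1.** *Let $A$ be a P-matrix.*

(i) *For $k\ge1$ the difference $y^k-y^{k+1}$ is a nonnegative combination of elements of $\mathcal V$. If $y^k=y^*$, then $y^{k+1}=y^k$. Otherwise some coefficient is positive and $y^{k+1}\neq y^k$.*

(ii) *For all $y\in\mathbb R^n$, $v\in\mathcal V$, and $t>0$ there are $f$, $\psi$, and initial data such that $y^1=y$ and $y^2=y-tv$.*

*Proof.* (i) Put $\mathcal I=\mathcal I_k$. The difference $h=y^k-y^{k+1}=x^{k+1}-x^k$ is determined by $h_j=-x_j^k$ for $j\notin\mathcal I$ and $(Ah)_j=-\lambda_j^k$ for $j\in\mathcal I$. Thus

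$$h=\sum_{j\notin\mathcal I}(-x_j^k)\,v^{\mathcal I,j}+\sum_{j\in\mathcal I}\frac{-\lambda_j^k}{\pi(\mathcal I\setminus\{j\},j)}\,v^{\mathcal I\setminus\{j\},j}. \tag{2.2}$$

By (2.1), the numbers $-x_j^k$ and $-\lambda_j^k$ occurring here are nonnegative, and every negative component of $x^k$ or $\lambda^k$ occurs. So they all vanish, or equivalently $h=0$, exactly when $x^k\ge0$ and $\lambda^k\ge0$. This means $y^k=y^*$.

(ii) Let $v=v^{\mathcal I,j}$. Take $x=1$ on $\mathcal I$ and $x=0$ elsewhere. Take $\lambda=0$ on $\mathcal I$, $\lambda_j=-t\pi(\mathcal I,j)$, and $\lambda=1$ elsewhere. Put $\psi=y+x$ and $f=Ay+\lambda$, and start with $\mathcal I_0=\mathcal I$. Then $y^1=y$ and $\mathcal I_1=\mathcal I\cup\{j\}$, and (2.2) gives the claim. ∎

## 3. Merit functions

**Definition 3.** A function $\mathcal M:\mathbb R^n\to\mathbb R$ is a *merit function for $A$* if $\mathcal M(y^{k+1})<\mathcal M(y^k)$ for all $f,\psi$, all initial data, and all $k\ge1$ with $y^k\ne y^*$.

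No regularity of $\mathcal M$ is required. Since there are finitely many index sets, the existence of a merit function implies finite termination. We begin with the linear case.

**Theorem 3.1.** *For a P-matrix $A$ and $p\in\mathbb R^n$ the following are equivalent.*

(a) *The function $y\mapsto(p,y)$ is a merit function for $A$.*

(b) *$(p,v)>0$ for all $v\in\mathcal V$, that is, $p_{\mathcal J}^TA_{\mathcal J}^{-1}>0$ for every nonempty index set $\mathcal J$.*

(c) *$p>0$, and there is a Z-matrix $X$ such that $AX$ is a Z-matrix and $X^Tp>0$.*

*In this case $X$ is an M-matrix and $X^{-1}y^*\le X^{-1}y^{k+1}\le X^{-1}y^k$ for $k\ge1$.*

*Proof.* The equivalence of (a) and (b) follows from Lemma 2.1.

Assume (b). The unit vectors $e_j$ belong to $\mathcal V$, so $p>0$. Fix $j$. The principal submatrix obtained by deleting $j$ is a P-matrix. Its complementarity problem yields a vector $\xi^j$ with $\xi^j_j=1$ and

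$$\xi^j_i\le0,\qquad(A\xi^j)_i\le0,\qquad\xi^j_i\,(A\xi^j)_i=0\qquad\text{for }i\ne j.$$

Then $\xi^j=v^{\mathcal I,j}$ with $\mathcal I=\{i:\xi^j_i<0\}$, and hence $(p,\xi^j)>0$. The matrix $X$ with columns $\xi^j$ satisfies (c).

Assume (c). Then $X$ is an M-matrix. Choose $x>0$ with $Ax>0$ and put $d=X^{-1}x>0$, so that $Xd>0$ and $AXd>0$. Given $v=v^{\mathcal I,j}$, let $W$ have the rows of $AX$ on $\mathcal I$ and the rows of $X$ elsewhere. This is a Z-matrix with $Wd>0$, hence an M-matrix. From $WX^{-1}v=e_j$ we obtain $0\ne X^{-1}v\ge0$. Therefore $(p,v)=(X^Tp,X^{-1}v)>0$, which is (b).

The monotonicity statement follows from $X^{-1}v\ge0$, Lemma 2.1(i), and finite termination. ∎

Nonlinear merit functions do not enlarge the class of matrices.

**Theorem 3.2.** *A P-matrix has a merit function if and only if it is hidden Minkowski. It then has a linear one.*

*Proof.* If $X$ is as in Definition 1, then $p=X^{-T}\mathbf 1$ satisfies (c).

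Conversely, suppose that $A$ is not hidden Minkowski. By Theorem 3.1 no $p$ satisfies (b). Gordan's theorem of the alternative then provides $v^1,\dots,v^l\in\mathcal V$, $l\ge1$, and $t_1,\dots,t_l>0$ with $\sum_it_iv^i=0$. By Lemma 2.1 a merit function satisfies $\mathcal M(y-t_iv^i)<\mathcal M(y)$ for every $y$. Applying these $l$ inequalities in succession gives $\mathcal M(0)<\mathcal M(0)$, which is impossible. ∎

To relate this to (N) and (C), define for $p>0$

$$\nu(A,p)=\max_{\mathcal I,\ j\notin\mathcal I}\ \frac1{p_j}\sum_{i\in\mathcal I}p_i\max(0,-v_i^{\mathcal I,j}). \tag{3.1}$$

Then $\nu(A,\mathbf 1)$ is the largest of the norms in (N). Moreover,

$$(p,v^{\mathcal I,j})\ge(1-\nu(A,p))\,p_j. \tag{3.2}$$

Theorem 3.1 with $p=\mathbf 1$ yields the following.

**Corollary 3.1.** *Let $A$ be a P-matrix. The function $\sum_iy_i$ is a merit function if and only if all column sums of all $A_{\mathcal I}^{-1}$ are positive. This strict form of* (C) *holds whenever* (N) *holds for all partitions.*

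*Remark 3.1.* The cone condition can thus be deleted from [HIK, Thm. 3.3]. Alternatively, the norm condition can be deleted if (C) is made strict. Both conditions refer to $2^n$ partitions. By (c), the strict cone condition is decided by $n$ systems of linear inequalities, one for each column of $X$.

## 4. Finite termination: The H-matrix case

H-matrices with positive diagonal are hidden Minkowski [Pa]. Their iterates need not be componentwise monotone, and the inactive sets need not be nested. Nevertheless, each iteration decides one more index permanently.

**Theorem 4.1.** *Let $A$ be an H-matrix with positive diagonal. For all $f,\psi$ and all initial data the number of iterations is at most $n+1$.*

*Proof.* Let $d$ be as in Definition 2. Suppose that for some $m\ge0$ we have disjoint sets $\mathcal F,\mathcal U$ with $|\mathcal U|=n-m$ and

$$\mathcal F\subset\mathcal I_k\subset\mathcal F\cup\mathcal U\qquad\text{for all }k\ge m. \tag{4.1}$$

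This is true for $m=0$. Put $z=x(\mathcal F\cup\mathcal U)$.

If $\mathcal U$ is empty or $z_{\mathcal U}=0$, then $x(\mathcal I_k)=z$ for all $k\ge m$. Hence $y^{m+2}=y^{m+1}$, and $y^{m+1}=y^*$ by Lemma 2.1(i).

Otherwise choose $i\in\mathcal U$ with

$$\mu:=\frac{|z_i|}{d_i}=\max_{j\in\mathcal U}\frac{|z_j|}{d_j}>0 .$$

Let $\mathcal F\subset\mathcal I\subset\mathcal F\cup\mathcal U$ and $e=x(\mathcal I)-z$. Then $(Ae)_{\mathcal I}=0$, $e=-z$ on $\mathcal U\setminus\mathcal I$, and $e=0$ off $\mathcal F\cup\mathcal U$. By Definition 2, a positive maximum of $|e_l|/d_l$ cannot be attained at an index with $(Ae)_l=0$. Therefore $|e|\le\mu d$, and

$$\Big|\sum_{l\ne i}a_{il}e_l\Big|<a_{ii}\mu d_i=a_{ii}|z_i|. \tag{4.2}$$

If $i\in\mathcal I$, then $(Ae)_i=0$ and (4.2) give $|e_i|<|z_i|$. So $x_i(\mathcal I)$ is nonzero and has the sign of $z_i$.

If $i\notin\mathcal I$, then, because $(Az-b)_i=0$,

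$$\lambda_i(\mathcal I)=(Ae)_i=-a_{ii}z_i+\sum_{l\ne i}a_{il}e_l .$$

By (4.2) this is nonzero and has the sign of $-z_i$.

In both cases $i\in\mathcal N(\mathcal I)$ if and only if $z_i>0$. We remove $i$ from $\mathcal U$, and add it to $\mathcal F$ if $z_i>0$. Then (4.1) holds with $m+1$ in place of $m$. The process ends with $m\le n$. ∎

*Remark 4.1.* The bound is attained. Let $A$ have diagonal entries $1$, subdiagonal entries $-1$, and zeros elsewhere. Let $b=(1,-\frac1n,\dots,-\frac1n)^T$ and $\mathcal I_0=\emptyset$. Then $\mathcal I_k=\{1,\dots,k\}$ for $k\le n$, and the solution is first reached at $y^{n+1}$.

**The perturbation radius.** We can now quantify the smallness assumption of [HIK, Thm. 3.4]. Here $|K|$ is the matrix of absolute values and $\rho$ is the spectral radius.

**Corollary 4.1.** *Let $A=M+K$, where $M$ is an M-matrix and $\rho(M^{-1}|K|)<1$. Then $A$ is a P-matrix and the number of iterations is at most $n+1$. In particular, this holds if*

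$$\|K\|_1<\|M^{-1}\|_1^{-1}. \tag{4.3}$$

*For every M-matrix $M$ the constant in* (4.3) *is best possible.*

*Proof.* The vector $d=\sum_{l\ge0}(M^{-1}|K|)^lM^{-1}\mathbf 1$ is positive and satisfies $(M-|K|)d=\mathbf 1$. Hence $a_{ii}d_i-\sum_{j\ne i}|a_{ij}|d_j\ge1$, and Theorem 4.1 applies.

For the last claim let $M^{-1}e_j$ be a column of $M^{-1}$ with maximal sum, and put $K=-e_j\mathbf 1^T/\|M^{-1}\|_1$. Then equality holds in (4.3) and $(M+K)M^{-1}e_j=0$. So the algorithm is not well defined when all indices are inactive. ∎

*Example 1.* The discretized control problem in [HIK, section 4] has $A=\beta I+\Delta_h^{-2}$, where $K=\Delta_h^{-2}$ is entrywise nonnegative. Corollary 4.1 applies with $M=\beta I$ whenever $\beta>\rho(\Delta_h^{-2})$. On the unit square this threshold tends to $1/(4\pi^4)\approx2.6\cdot10^{-3}$ as $h\to0$.

## 5. Exponential iteration counts under the norm condition

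The norm in (N) vanishes for M-matrices. One might therefore expect a polynomial bound when it is small. This fails even for symmetric matrices.

**Theorem 5.1.** *Let $\theta\in(0,1)$ and $m\ge0$. There are a symmetric positive definite matrix $A$ of order $n=4m+1$ and data $f$, $\psi=0$, with the following properties.*

(i) *$\|(A_{\mathcal I}^{-1}A_{\mathcal I\mathcal A})_+\|_1<\theta$ for every partition. In particular,* (N) *and* (C) *hold and $\sum_iy_i$ is a merit function.*

(ii) *$(1-\theta)(x,Mx)\le(x,Ax)\le(1+\theta)(x,Mx)$ for all $x$, where $M$ is a symmetric block diagonal M-matrix with blocks of order at most two.*

(iii) *For $y^0=0$, $\lambda^0=0$ the number of iterations is $2^{m+2}-2$.*

The initialization in (iii) is the usual one, for which $y^1$ is the unconstrained minimizer.

The proof is by induction. Along the iterates we maintain an affine function whose sign changes in every iteration. It acts on two new variables and prevents them from being inactive simultaneously. When the old problem has been solved the sign stops changing. Both new variables then become inactive, grow large, and restart the old problem.

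Fix $\theta$. Call a symmetric matrix $A$ *admissible* if $\nu(A,p)<\theta$ for some $p>0$, and if

$$|(x,(A-M)x)|<\theta\,(x,Mx)\qquad\text{for all }x\ne0$$

with some $M$ as in (ii). Admissible matrices are positive definite.

**Definition 4.** Let $A$ and $b$ be given, and let $l\in\{0,1\}$. Index sets $\mathcal I_l,\dots,\mathcal I_T$ form an *alternating run* if the following hold.

- $\mathcal N(\mathcal I_k)=\mathcal I_{k+1}$ for $k<T$, and $\mathcal N(\mathcal I_T)=\mathcal I_T$.
- None of the numbers $x_i(\mathcal I_k)$, $i\in\mathcal I_k$, and $\lambda_i(\mathcal I_k)$, $i\notin\mathcal I_k$, vanishes.
- There is an affine function $\sigma$ with $(-1)^k\sigma(x(\mathcal I_k))>1$ for all $k$.

The run is *full* if $l=0$ and $\mathcal I_0$ contains all indices.

**Lemma 5.1.** *If an admissible matrix of order $n$ has, for some $b$, an alternating run $\mathcal I_1,\dots,\mathcal I_T$, then an admissible matrix of order $n+1$ has a full alternating run with last index $T$.*

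**Lemma 5.2.** *If an admissible matrix of order $n$ has, for some $b$, a full alternating run with odd last index $T$, then an admissible matrix of order $n+3$ has an alternating run $\mathcal I'_1,\dots,\mathcal I'_{2T+3}$.*

Both lemmas are proved in Appendix A.

*Proof of Theorem 5.1.* For $n=1$ take $A=1$, $b=-1$, and $\sigma(x)=-2-4x$. The sets $\{1\},\emptyset$ form a full alternating run with $T=1$.

Lemma 5.2 followed by Lemma 5.1 replaces $(n,T)$ by $(n+4,2T+3)$. After $m$ repetitions we have an admissible matrix of order $4m+1$ and a full alternating run with $T=2^{m+2}-3$.

Let $P=\operatorname{diag}(p)$, and replace $A,M,b$ by $P^{-1}AP^{-1}$, $P^{-1}MP^{-1}$, $P^{-1}b$. This multiplies $x(\mathcal I)$ by $P$ and $\lambda(\mathcal I)$ by $P^{-1}$, so $\mathcal N$ is unchanged and the run remains alternating. The edge directions become $Pv^{\mathcal I,j}/p_j$. Hence the new matrix satisfies $\nu(A,\mathbf 1)<\theta$. Together with Corollary 3.1 this gives (i), and (ii) is preserved by the scaling.

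Put $\psi=0$ and $f=-b$. The initial data in (iii) make every index inactive, so $y^{k+1}=-x(\mathcal I_k)$ for $0\le k\le T$. Consecutive members of this sequence differ because $\sigma$ changes sign, and $y^{T+2}=y^{T+1}$. By Lemma 2.1(i) the number of iterations is $T+1$. ∎

*Remark 5.1.* The matrices are extremely ill conditioned. Theorem 5.1 bounds the iteration count in terms of the dimension, and no claim is made about the encoding length of the data. Comparing (ii) with Corollary 4.1 shows that closeness to an M-matrix in the sense of quadratic forms does not suffice for a polynomial bound, whereas $\rho(M^{-1}|K|)<1$ does.

*Remark 5.2.* Let $X$ and $d$ be as in the proof of Theorem 3.1 and put $D=\operatorname{diag}(d)$. For small $h>0$ the matrices $P_0=I-hXD$ and $P_1=I-hAXD$ are nonnegative with row sums less than one. With $x=XDw$, problem (1.1) becomes

$$w=\max(P_0w,\ hb+P_1w).$$

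This is the Bellman equation of a discounted Markov decision problem with an additional absorbing state. In the absence of ties, (2.1) is Howard's policy improvement. Theorem 5.1 therefore also gives exponentially long runs of policy iteration with two actions per state. We claim no priority for this consequence.

## Appendix A

In both proofs the new pair $(A',b')$ is specified through the function $E(w)=\frac12(w,A'w)-(b',w)$, so that the multiplier is $\nabla E$. It depends on a parameter $\varepsilon>0$, which is chosen last. Constants in $O(\cdot)$ may depend on all other choices. Only finitely many index sets occur, so strict inequalities which hold in the limit $\varepsilon\to0$ hold simultaneously for small $\varepsilon$.

We write $\xi^k=x(\mathcal I_k)$ for the given run, and $p,M$ for the objects provided by admissibility. By compactness of the unit sphere,

$$|(x,(A-M)x)|\le\theta'(x,Mx)\qquad\text{for some }\theta'<\theta. \tag{A.1}$$

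The *driving index* of an edge direction $v^{\mathcal I,j}$ is $j$.

**Proof of Lemma 5.1.** Let $\zeta=1$ on $\mathcal I_1$ and $\zeta=-1$ elsewhere, and put $a=A\zeta-b$. With a new variable $g$ define

$$E(x,g)=\tfrac12(x,Ax)-(b,x)+g\,(a,x)+\varepsilon^{-1}(\tfrac12g^2+g).$$

The multipliers are

$$\lambda_x=Ax-b+ga,\qquad\varepsilon\lambda_g=g+1+\varepsilon(a,x).$$

If all indices are inactive, then $(x,g)\to(\zeta,-1)$ as $\varepsilon\to0$. The next inactive set is therefore $\mathcal I_1$, with $g$ active. While $g$ is active, $x$ and $\lambda_x$ are those of the old problem and $\varepsilon\lambda_g\to1$. So the old run follows. The function $\sigma(x)-\kappa g$ with $\kappa>1+|\sigma(\zeta)|$ has the alternation property.

It remains to check admissibility. The term $2g(a,x)$ of the quadratic form is $O(\sqrt\varepsilon)$ times $(x,Ax)+g^2/\varepsilon$. By (A.1) we may take $M'=\operatorname{diag}(M,1/\varepsilon)$.

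Give $g$ the weight $\varepsilon^{-1/2}$. An edge direction driven by $x_j$ has $g=O(\varepsilon)$, and its $x$-part is an old edge direction up to $O(\varepsilon)$. The corresponding quotient in (3.1) is at most $\nu(A,p)+O(\sqrt\varepsilon)$. An edge direction driven by $g$ has $x=O(1)$, and its quotient is $O(\sqrt\varepsilon)$. ∎

**Proof of Lemma 5.2.**

*Step 1. Construction.* By (3.2), $p$ satisfies condition (b) of Theorem 3.1. Since $A$ is symmetric, the right-hand side $p$ in place of $b$ gives, for every $\mathcal I$,

$$x_{\mathcal I}=A_{\mathcal I}^{-1}p_{\mathcal I}>0,\qquad\lambda_j=-(p,v^{\mathcal I,j})<0\quad(j\notin\mathcal I).$$

Hence we can fix a large positive multiple $u$ of $p$ such that the right-hand side $b+u$ gives

$$x_i(\mathcal I_T)>0\quad(i\in\mathcal I_T),\qquad\lambda_i(\mathcal I_T)<0\quad(i\notin\mathcal I_T). \tag{A.2}$$

Denote this point $x(\mathcal I_T)$ by $\hat\xi$.

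Next fix $\alpha\in(0,1)$ so close to $1$ that $\mathcal I_0,\dots,\mathcal I_T$ is also an alternating run, with the same $\sigma$, for the right-hand side $b+(1-\alpha^2)u$. Denote its points by $\tilde\xi^k$. Let $s$ be the gradient of $\sigma$.

Introduce variables $z_1,z_2,r$ and the abbreviations

$$t=z_1-z_2,\qquad\omega=\varepsilon^3(z_1+z_2).$$

Define

$$\begin{aligned}E={}&\tfrac12(x,Ax)-(b,x)-(u,x)(\omega-\alpha r)+\varepsilon^{-1}\big(\tfrac12r^2-r\omega+(1-\alpha)r\big)\\&+\varepsilon\big(\tfrac12t^2-\sigma(x)t\big)+\varepsilon^{-2}\big(\tfrac12\omega^2-\omega\big).\end{aligned}$$

The multipliers are

$$\begin{aligned}\lambda_x&=Ax-b-(\omega-\alpha r)u-\varepsilon ts,\\ \varepsilon^{-1}\lambda_{z_1}&=(t-\sigma(x))+\omega-1-\varepsilon r-\varepsilon^2(u,x),\\ \varepsilon^{-1}\lambda_{z_2}&=-(t-\sigma(x))+\omega-1-\varepsilon r-\varepsilon^2(u,x),\\ \varepsilon\lambda_r&=r-\omega+1-\alpha+\varepsilon\alpha(u,x).\end{aligned}\tag{A.3}$$

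*Step 2. The quadratic form.* The form of $A'$ equals

$$Q=(x,Ax)+\varepsilon t^2+\varepsilon^{-2}\omega^2+\varepsilon^{-1}r^2$$

plus the terms

$$-2(u,x)(\omega-\alpha r)-2\varepsilon^{-1}r\omega-2\varepsilon(s,x)t .$$

In the variables $x$, $\varepsilon^{1/2}t$, $\varepsilon^{-1}\omega$, $\varepsilon^{-1/2}r$ these terms have coefficients $O(\sqrt\varepsilon)$. So their modulus is $O(\sqrt\varepsilon)\,Q$.

The matrix $B$ of the form $\varepsilon(z_1-z_2)^2+\varepsilon^4(z_1+z_2)^2$ has negative off-diagonal entries and positive row sums for $\varepsilon<1$, so it is an M-matrix. By (A.1) we may take $M'=\operatorname{diag}(M,B,1/\varepsilon)$. In particular, $A'$ is positive definite.

*Step 3. The limit $\varepsilon\to0$.* Fix an inactive set and regard its linear system as a system for $(x,t,\omega,r)$. For inactive variables we set the right-hand sides of (A.3) to zero.

If exactly one of $z_1,z_2$ is prescribed, we write this condition as $\omega+\varepsilon^3t=2\varepsilon^3z_1$ or $\omega-\varepsilon^3t=2\varepsilon^3z_2$, respectively. If both are prescribed, we use the definitions of $t$ and $\omega$.

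All coefficients are then polynomials in $\varepsilon$. At $\varepsilon=0$ the system is nonsingular, since it determines successively $\omega$, $r$, $x$, and $t$. Thus $(x,t,\omega,r)$ and the scaled multipliers in (A.3) differ from their values at $\varepsilon=0$ by $O(\varepsilon)$. The same argument applies to edge directions, for which the constant terms in (A.3) are dropped and the driving variable is prescribed to be $1$.

Let $Z$ be the set of inactive variables among $z_1,z_2$. For the iterates, the limits are as follows.

- If $Z=\{z_1\}$, then $\omega=0$, $z_1=t=\sigma(x)+1$, and $\varepsilon^{-1}\lambda_{z_2}=-2$.
- If $Z=\{z_2\}$, then $\omega=0$, $z_2=-t=1-\sigma(x)$, and $\varepsilon^{-1}\lambda_{z_1}=-2$.
- If $Z=\{z_1,z_2\}$, then $\omega=1$ and $t=\sigma(x)$. Both $z_{1,2}=\frac12(\varepsilon^{-3}\omega\pm t)$ are positive for small $\varepsilon$.

If $r$ is active, then $\varepsilon\lambda_r$ has the limit $1-\alpha-\omega$, which is positive for $\omega=0$ and negative for $\omega=1$. If $r$ is inactive and $\omega=1$, the limit of $r$ is $\alpha>0$. The limits of $x$ and $\lambda_x$ are those of the old problem with right-hand side $b+(\omega-\alpha r)u$.

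*Step 4. The run.* We claim that the sets in Table 1 form an alternating run. The last three columns contain limits.

**Table 1**

| $k$ | inactive part of $x$ | $Z$ | $r$ | $x$ | $\sigma(x)-t$ | $\omega-r/\alpha$ |
|---|---|---|---|---|---|---|
| odd, $1\le k\le T$ | $\mathcal I_k$ | $\{z_1\}$ | active | $\xi^k$ | $-1$ | $0$ |
| even, $2\le k<T$ | $\mathcal I_k$ | $\{z_2\}$ | active | $\xi^k$ | $1$ | $0$ |
| $T+1$ | $\mathcal I_T$ | $\{z_2\}$ | active | $\xi^T$ | $1$ | $0$ |
| $T+2$ | $\mathcal I_T$ | $\{z_1,z_2\}$ | active | $\hat\xi$ | $0$ | $1$ |
| $T+3+i$, $0\le i\le T$ | $\mathcal I_i$ | $\{z_1,z_2\}$ | inactive | $\tilde\xi^i$ | $0$ | $0$ |

For $k\le T$ the old run proceeds and $r$ stays active. Since $(-1)^k\sigma(\xi^k)>1$, the inactive $z$-variable is negative. The other one has a negative multiplier, so the two are exchanged.

At $k=T+1$ the old problem is stationary. As $T$ is odd, $\sigma(\xi^T)<-1$, and hence $z_2>0$. Thus $z_2$ stays inactive while $z_1$ becomes inactive.

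At $k=T+2$ the old problem has the right-hand side $b+u$. By (A.2) all its indices become inactive, which is the set $\mathcal I_0$. The variable $r$ becomes inactive as well.

From then on the right-hand side is $b+(1-\alpha^2)u$, and the old run is repeated. It ends with a stationary set at $k=2T+3$. All signs used here are strict.

Finally choose $\kappa>1+|\sigma(\xi^T)|+|\sigma(\hat\xi)|$ and put

$$\sigma'=\sigma(x)+\kappa\,(\sigma(x)-t)-\kappa\,(\omega-r/\alpha).$$

This is an affine function of $(x,z_1,z_2,r)$. Since $T+3$ is even, Table 1 shows that $(-1)^k\sigma'>1$ in every row.

*Step 5. The norm condition.* Keep the weights $p$ for $x$. Give $z_1,z_2$ the weight $\varepsilon^{1/2}$ and $r$ the weight $\varepsilon^{-1/2}$. We estimate the quotient in (3.1) for an edge direction $(x,z_1,z_2,r)$.

If both $z$-variables are inactive, adding their homogeneous equations gives

$$\omega=\varepsilon r+\varepsilon^2(u,x). \tag{A.4}$$

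If $r$ is inactive, its homogeneous equation is

$$r=\omega-\varepsilon\alpha(u,x). \tag{A.5}$$

*The driving variable is $x_j$.* By Step 3, $x=v+O(\varepsilon)$ with an old edge direction $v$ driven by $j$. Moreover, $t=O(1)$ and $r=O(\varepsilon)$. Since $(p,v)>0$, we have $(u,x)>0$ for small $\varepsilon$.

If at most one $z$-variable is inactive, then $|z_1|,|z_2|\le|t|$. If both are inactive, (A.4) and (A.5) give

$$\omega=\varepsilon^2(u,x)\qquad\text{or}\qquad(1-\varepsilon)\,\omega=\varepsilon^2(1-\alpha)(u,x),$$

according as $r$ is active or inactive. In either case $\omega>0$, and so $z_1,z_2\ge-|t|/2$. The quotient is therefore at most $\nu(A,p)+O(\sqrt\varepsilon)$.

*The driving variable is $r$.* Here $r=1$, and $x$ and $t$ are $O(1)$. If both $z$-variables are inactive, (A.4) again gives $\omega>0$. Hence $z_1,z_2\ge-|t|$ in all cases. The weighted negative part is $O(1)$ and the quotient is $O(\sqrt\varepsilon)$.

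*The driving variable is $z_1$ or $z_2$.* The limits of $\omega$, $r$, and $x$ vanish, so $x=O(\varepsilon)$. The other $z$-variable is zero if it is active. If it is inactive, then $t\to0$, so it tends to $1$. Thus it is nonnegative, and $\omega=O(\varepsilon^3)$. Either $r=0$, or (A.5) gives $r=O(\varepsilon^2)$. The weighted negative part is $O(\varepsilon)$ and the quotient is $O(\sqrt\varepsilon)$.

For small $\varepsilon$ all quotients are less than $\theta$. Together with Step 2 this shows that $A'$ is admissible. ∎
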